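# Simultaneous Best-Response Dynamics with Reaction Lags: A Coprimality Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous best-response dynamics in random potential games when player $i$ answers the profile played $d_i$ periods earlier. Let $\kappa$ be the minimum of $L+\sum_i(d_i-\gcd(d_i,L))$ over positive integers $L$. Suppose that at least three of the $n$ players have lag one and that $\kappa\le n-2$. We prove that, with high probability as the number $m$ of actions grows, play becomes periodic after $m^{\kappa+o(1)}$ periods and thereafter visits only Nash equilibria. It comes to rest at one equilibrium if and only if the lags are pairwise coprime. Otherwise it rotates through several, and the minimising $L$, when unique, is their number. In particular, making a player slower can restore convergence.

## 1 Introduction

A potential game always has a pure Nash equilibrium (NE), and players who best-respond one at a time will find one. Taking turns requires coordination, however. Under the *simultaneous best-response dynamic* (SBRD), all players respond in every period.

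Ashkenazi-Golan, Mergoni Cecchelli and Plumb [1] studied SBRD in random potential games with many actions. They proved that two players typically end in a two-cycle of non-equilibrium profiles. On the basis of simulations, they conjectured that three or more players reach a NE.

One form of coordination remains in that model: everybody reacts at the same speed. Agents who need time to observe, compute or act will respond to older information than their opponents do. This leads to our question:

> *If some players react more slowly than others, does simultaneous best response still find an equilibrium of a random potential game?*

We give player $i$ a fixed lag $d_i$, and find that the answer depends on the common divisors of the lags. With six players, the lags $(1,1,1,1,2,2)$ lead to endless alternation between two equilibria. The lags $(1,1,1,1,2,3)$ lead to convergence, and $(1,1,1,1,2,4)$ lead to alternation again.

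**Paper outline and summary of results.** Section 2 defines the model, and Section 3 states the theorem and the steps of its proof. Under the hypotheses in the abstract, we obtain three results. *First*, the terminal cycle consists entirely of equilibria, unlike the two-player cycle of [1]. *Second*, it is a single equilibrium exactly when the lags are pairwise coprime. *Third*, one minimisation problem gives the exponent of the time needed to reach the cycle and, barring ties, its length. The special case in which all lags equal one is the convergence conjectured in [1]. Section 4 gives examples, Section 5 discusses limitations, and Appendix A contains the proofs.

**Related work.** Two lines of research meet here. We know of no earlier analysis of reaction lags in random games.

**Best responses in random games.** The closest work is [1], whose model we use. Sequential best response in random potential games is studied by Durand and Gaujal [4] and Collevecchio et al. [3]. Heinrich et al. [5] show that the order of play matters when payoffs are independent. Mimun et al. [10] treat correlated two-player games, and Karelas et al. [8] describe the cycles of alternating play in several two-player ensembles. As in [1, 10], we reveal payoffs only when the dynamic needs them.

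**Dynamics with delays.** Nisan et al. [12] and Jaggard et al. [6] ask when best responses converge under every admissible asynchronous schedule. Lei and Shanbhag [9] prove convergence under bounded delays for proximal best responses in potential games with convex player problems. We instead fix the delays and determine the outcome in a typical finite game. Greatest common divisors also govern synchronisation in delay networks (Kanter et al. [7]), although there the relevant quantity is the gcd of the loop lengths.

## 2 The setup

### 2.1 Random potential games

The set of players is $N=\{1,\dots,n\}$. Player $i$ has a set $A_i$ of $m$ actions, and $A=\prod_iA_i$. We regard actions of different players as distinct. All players maximise a potential $\Psi:A\to\mathbb R$, whose values are sampled independently from a continuous distribution $F$. Ties have probability zero and are ignored.

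### 2.2 Simultaneous best response with lags

Fix positive integers $d_1,\dots,d_n$. Player $i$ is *prompt* if $d_i=1$. The initial actions $a_i^0,\dots,a_i^{d_i-1}$ are arbitrary, but do not depend on $\Psi$. For $t\ge0$,
$$a_i^{t+d_i}=\operatorname*{arg\,max}_{a_i\in A_i}\Psi(a_i,a^t_{-i}).$$

Put $D=\max_i d_i$ and $S=\sum_i d_i$. The future is determined by the *state*
$$\sigma^t=(a_i^{t+k}:i\in N,\ 0\le k<d_i),$$
which has $S$ entries. Let $T$ be the first time at which $\sigma^T=\sigma^{T'}$ for some $T'<T$. From time $T'$ on, play repeats a *terminal cycle* of length $T-T'$. Define
$$\kappa(L)=L+\sum_{i}\bigl(d_i-\gcd(d_i,L)\bigr),\qquad \kappa=\min_{L\ge1}\kappa(L),\qquad \Lambda=\operatorname*{lcm}_{i<j}\gcd(d_i,d_j).$$
The lags are pairwise coprime exactly when $\Lambda=1$. The minimum $\kappa$ is always attained at a divisor of $\Lambda$ (Appendix A.1).

Throughout, $n$ and the lags are fixed and at least three players are prompt. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

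## 3 Results

### 3.1 The main theorem

**Theorem 3.1.** *Suppose that at least three players are prompt, and let $\delta>0$. If $\kappa\le n-2$, then w.h.p. the following hold.*

1. *$m^{\kappa-\delta}\le T\le m^{\kappa+\delta}$.*
2. *Every profile in the terminal cycle is a NE, and the length of the cycle divides $\Lambda$.*
3. *The dynamic converges to a single NE if and only if the lags are pairwise coprime.*
4. *If exactly one divisor $L$ of $\Lambda$ satisfies $\kappa(L)=\kappa$, the cycle has length $L$ and consists of $L$ distinct equilibria.*

*If $\kappa\ge n-1$, then w.h.p. $T\ge m^{n-1-\delta}$.*

The hypotheses of parts 1–4 hold whenever $n\ge3+\sum_i(d_i-1)$. Thus any given collection of slow players is covered once enough prompt players are present.

To see where $\kappa(L)$ comes from, suppose that the state were uniformly random. To start a rotation through $L$ equilibria, the $d_i$ pending actions of player $i$ must have period $\gcd(d_i,L)$. This has probability $m^{-(d_i-\gcd(d_i,L))}$. Each of the $L$ profiles must also be a NE, which contributes a further factor of order $m^{-L}$. The proof has to show that no other kind of cycle is as likely. It also has to control the dependence that arises when the dynamic meets payoffs it has already examined.

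### 3.2 The steps of the proof

A *line* consists of the $m$ profiles obtained by varying one player's action. Its *peak* is the profile on it that maximises $\Psi$. Distances between profiles are Hamming distances.

Step $t$ consists of $n$ *queries*, made in the order of the players. The query of player $i$ returns the peak
$$z(t,i)=(a_i^{t+d_i},a^t_{-i}),$$
and its *output* is $a_i^{t+d_i}$. We call these the *peaks of step $t$*. Player $i$ is *satisfied* at step $t$ if $z(t,i)=a^t$.

A *segment* is a nonempty interval $[u,v]$ of steps, with states $\sigma^u,\dots,\sigma^{v+1}$. Suppose that a family of $r$ segments returns the set $H$ of peaks, and that its states contain $V$ distinct actions. Its *cost* is
$$c=rS+|H|-V.$$

To interpret the cost, read the segments one after another, each beginning with its first state.

- A query is *old* if its peak was returned earlier in the reading. Otherwise the peak is *born* at that query.
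- A query at which a peak is born is *fresh* if its output has not been seen in the reading, and is a *coincidence* otherwise.
- A step is *free* if it has no old query.

Then $c$ is the number of coincidences plus the number of entries of first states that had already been seen. When no family is specified, these words refer to the whole trajectory, read from step $0$.

**Lemma 3.2.** *Adding a segment to a family never decreases the cost. The cost increases by at least $n-1$ if the segment shares a peak with the family, and by at least $S$ if it shares a state. A segment costs at least as much as any of its subsegments.*

The next lemma is the arithmetic part of the proof. It lets us identify the cheapest cycles, where the cost of a cycle is the cost of one full period.

**Lemma 3.3.** *Let $d_1,\dots,d_n$ be any positive integers. For each $i$, let $(b_i^t)_{t\in\mathbb Z}$ be a $d_i$-periodic sequence taking $v_i$ values. Suppose that $b^t=(b_1^t,\dots,b_n^t)$ takes $w$ values. Then*
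$$\sum_i v_i-w\le\max_{L\ge1}e(L),\qquad\text{where } e(L)=\sum_i\gcd(d_i,L)-L.$$
*If equality holds and $e$ has a unique maximiser $L$, then $b^t=b^{t'}$ exactly when $t\equiv t'\pmod L$.*

**Lemma 3.4.** *Every cycle has cost at least $\min(\kappa,n-1)$. If $\kappa\le n-2$, a cycle of cost $\kappa$ consists of Nash equilibria.*

To control dependence, we isolate the earlier steps that are responsible for an old query, in the spirit of witness-tree arguments such as [11]. View a finite set $W$ of steps as the family of its $r(W)$ maximal intervals, read chronologically. We call $W$ a *witness* if:

- **(W1)** it contains a non-free step, and the peak of every old query in $W$ is born in $W$;
- **(W2)** each segment starts at $0$ or is immediately preceded by $D$ free steps outside $W$;
- **(W3)** the graph joining segments that share a peak is connected.

By (W1), a query is old within $W$ exactly when it is old in the whole trajectory.

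**Lemma 3.5.** *Let $0<x<y<n-1$. For every sufficiently small $\varepsilon>0$, w.h.p. every witness $W\subseteq[0,m^x]$ with $|W|\le m^\varepsilon$ satisfies $c(W)<y\,r(W)$. Consequently, $r(W)$ and $c(W)$ are bounded by a constant.*

**Lemma 3.6.** *For each constant $K$, w.h.p. every witness $W\subseteq[0,T)$ with $r(W),c(W)\le K$ has at most $m^{o(1)}$ non-free steps.*

Together these lemmas show that runs of free steps keep recurring until time $T$, up to the horizon $m^x$. Each such run gives a chance of entering a cheapest cycle.

Since only comparisons matter, assume that the values $\xi(a)=-\Psi(a)$ are standard exponential variables, and put $\theta=(\log m)^2/m$. Let $\mathcal F_t$ record the peaks of the steps before $t$ and their values. Let $G_t$ be the event that steps $t,\dots,t+D-1$ are free and all their peaks have $\xi\le\theta$.

**Lemma 3.7.** *Suppose that $\kappa\le n-2$, and let $L$ divide $\Lambda$ with $\kappa(L)=\kappa$. There is $\beta>0$ such that, for large $m$ and all $t\le m^{\kappa+1/4}$,*
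$$\mathbb P(T\le t+2D+L\mid\mathcal F_t)\ge\beta m^{-\kappa}\bigl(\mathbb P(G_t\mid\mathcal F_t)-m^{-1/2}\bigr).$$

## 4 Examples

The table lists the lags of the slow players. All other players are prompt. Each row follows by evaluating $\kappa(L)$ at the divisors of $\Lambda$.

| Slow lags | Valid for | $\kappa$ | Equilibria in the terminal cycle |
|---|---|---|---|
| none | $n\ge3$ | $1$ | $1$ |
| $d$ | $n\ge d+2$ | $d$ | $1$ |
| $2,2$ | $n\ge5$ | $2$ | $2$ |
| $2,3$ | $n\ge6$ | $4$ | $1$ |
| $2,4$ | $n\ge6$ | $4$ | $2$ |
| $2,2,3,3$ | $n\ge7$ | $5$ | $3$ |
| $2,2,2,2,3,3,3$ | $n\ge10$ | $6$ | $6$ |

With a single slow player, each extra period of lag multiplies the convergence time by roughly $m$. The last two rows show that the cycle can be shorter than $\Lambda$, and that it can be longer than every lag.

## 5 Discussion and Limitations

In the range of the theorem, lags do not stop the players from reaching equilibrium play. They determine whether the players remain at one equilibrium. A designer who can choose the lags faces a trade-off: changing $2,2$ to $2,3$ secures convergence, but raises the time from $m^{2+o(1)}$ to $m^{4+o(1)}$.

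**Assumptions and Limitations.** When $\kappa\ge n-1$, we prove only a lower bound on $T$. The game has $nm^{n-1}$ lines, and our method needs most of them to remain unexamined. For pairwise coprime lags, $\kappa<n-1$ is equivalent to $\kappa<S/2$. This says that an equilibrium is reached before the birthday time of a random map on the $m^S$ states. We therefore expect the range to be sharp in the coprime case, but have not proved it.

We do not treat fewer than three prompt players, or delays that depend on the opponent being observed. If several divisors of $\Lambda$ minimise $\kappa(L)$, we show only that the cycle length divides $\Lambda$ and exceeds one. All results are asymptotic, and we report no simulations.

**Summary.** With enough prompt players, lagged SBRD in a random potential game eventually plays only equilibria. It settles on one exactly when no two lags share a factor.

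## A Theoretical Appendix

### A.1 Preliminary observations

**Divisors of $\Lambda$.** A prime power divides $\Lambda$ exactly when it divides at least two lags. Suppose that $p^a$, with $a\ge1$, is the largest power of a prime $p$ dividing $L$, and that it divides at most one lag. Replacing $L$ by $L/p$ lowers $L$ by $L(1-1/p)$, and lowers $\sum_i\gcd(d_i,L)$ by at most the same amount. Hence the smallest minimiser of $\kappa(L)$ divides $\Lambda$.

If two lags share a factor $g>1$, then $\kappa(g)\le\kappa(1)-(g-1)$. Thus $\Lambda>1$ implies $\kappa<\kappa(1)$. Note also that $\kappa(1)=S-n+1$.

**Sampling.** Each query reveals the location and value of the minimum of $\xi$ on a line. Given the past queries, the values at profiles other than peaks already born are independent. Each is a standard exponential variable plus the largest minimum revealed on a line through it, or plus zero if there is no such line. Conditionally on the past, this gives two bounds.

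- **(S1)** The probability that the next query gives birth to a specified profile, with value $\xi\le\theta$, is at most $\theta$.
- **(S2)** If the queried line contains no peak already born, and $z$ is a profile on it that lies on no line queried earlier, then $z$ is returned with probability at least $1/m$.

**A typical game.** An *improvement path* repeatedly moves from a profile to a different profile that is the peak of a line through it. Put $\ell=\lceil\log m/\sqrt{\log\log m}\rceil$. Let $\Omega$ be the event that every line has minimum at most $\theta$ and no improvement path has $\ell$ moves. Then $\Omega$ holds w.h.p.

Indeed, the first condition fails with probability at most $nm^{n-1}e^{-(\log m)^2}$. On an improvement path the lines used are distinct, and the profile reached by move $j$ maximises $\Psi$ on the union of the first $j$ lines. This union has at least $jm/2$ elements, and these record events are independent. The expected number of paths with $\ell$ moves is therefore at most
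$$m^n(nm)^\ell\prod_{j=1}^{\ell}\frac{2}{jm}=\frac{m^n(2n)^\ell}{\ell!}\to0.$$

**Steps without coincidences.** The query of a satisfied player is never fresh, and two queries of step $t$ can share only the peak $a^t$. Hence, until a coincidence occurs in step $t$, a satisfied player's query is old, and the peak of every old query was born before step $t$.

**Lemma A.1.** *Suppose that step $t$ has no coincidence, no prompt player is satisfied at $t$, and $k\ge1$ prompt queries of step $t$ are fresh. Until the next coincidence or the end of the segment, every query from step $t+2$ on is fresh. If $k\ge2$, this holds from step $t+1$ on.*

*Proof.* Let $i$ be a prompt player whose query is fresh. Among the peaks read up to step $t$, only $z(t,i)$ contains $a_i^{t+1}$. It is at distance at least two from $a^{t+1}$, because the other prompt players change action. So none of those peaks equals $a^{t+1}$ or $z(t+1,j)$ for $j\ne i$.

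Until a coincidence occurs, nobody is satisfied at step $t+1$ and the queries of all $j\ne i$ are fresh. The hypothesis then holds at $t+1$ with $k\ge2$. When $k\ge2$, two choices of $i$ cover all players. The claim follows by induction. ∎

### A.2 Proof of Lemma 3.2

Suppose that the added segment brings $\Delta V$ further actions and $\Delta H$ further peaks, and that one of its states has $k$ entries that are actions of the original family. Consider the real functions $\varphi$ on the actions of the enlarged family that vanish on the original actions and satisfy $\sum_i\varphi(z_i)=0$ at every peak $z$. The original peaks impose no further constraint, so these functions form a space of dimension at least $\Delta V-\Delta H$.

At every step of the added segment,
$$\varphi(a_i^{t+d_i})=-\sum_{j\ne i}\varphi(a_j^t)\qquad(i\in N).$$
The $n\times n$ matrix with zeros on the diagonal and ones elsewhere is invertible. Hence the values of $\varphi$ on $\sigma^t$ and on $\sigma^{t+1}$ determine each other, and $\varphi$ is determined by its values on any one state of the segment. The dimension is thus at most $S-k$, and the increase in cost is
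$$S+\Delta H-\Delta V\ge k.$$

A shared peak gives $k\ge n-1$, and a shared state gives $k=S$. Finally, if $I'\subseteq I$, then $c(I)+S=c(\{I',I\})\ge c(I')+S$. ∎

### A.3 Proof of Lemma 3.3

Let $M$ be the least common multiple of the $d_i$, and let $\mu$ be the uniform measure on $\mathbb Z_M$. For a level set $B$ of $t\mapsto b^t$, let $B_i\supseteq B$ be the corresponding level set of $b_i$. Then
$$\sum_iv_i-w=\sum_B\mu(B)\left[\sum_i\frac1{\mu(B_i)}-\frac1{\mu(B)}\right].$$
We bound each bracket using the chain rule for entropy, as in the standard proof of Shearer's inequality [2].

Let $X$ be uniform on $B$. List the prime powers $q>1$ dividing $M$ so that lower powers of each prime come before higher ones. For a power $q$ of $p$, let $\eta_q$ be the entropy of $X\bmod q$ conditional on the residues earlier in the list. Then $0\le\eta_q\le\log p$, so
$$\gamma_q:=pe^{-\eta_q}\in[1,p].$$

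The chain rule gives $\prod_q\gamma_q=M/|B|=1/\mu(B)$. Since conditioning reduces entropy, $\log|B\bmod d_i|\ge\sum_{q\mid d_i}\eta_q$. As $B_i$ is $d_i$-periodic,
$$\frac1{\mu(B_i)}\le\frac{d_i}{|B\bmod d_i|}\le\prod_{q\mid d_i}\gamma_q.$$
The bracket is therefore at most
$$Q(\gamma)=\sum_i\prod_{q\mid d_i}\gamma_q-\prod_q\gamma_q.$$

The function $Q$ is affine in each variable, so its maximum over the box of possible $\gamma$ is attained at a vertex. At a vertex with product $L'$, the integer $\prod_{q\mid d_i}\gamma_q$ divides both $d_i$ and $L'$. Hence $Q\le e(L')$ there, which proves the inequality.

Now suppose that equality holds and $L$ is the unique maximiser. Then $L\mid M$, since otherwise $\gcd(L,M)$ would be better. Choose the list so that the divisors of $L$ come first. For every $B$, the vector $\gamma$ maximises $Q$, with value $e(L)$. All vertices of the smallest face containing $\gamma$ are then maximisers, and so have product $L$. Adjacent vertices have different products, so $\gamma$ is itself a vertex. It follows that $\mu(B)=1/L$ and
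$$\prod_{q\mid d_i}\gamma_q=\gcd(d_i,L)\quad\text{for all } i.$$

Let $p^a$, with $a\ge1$, be the largest power of a prime $p$ dividing $L$. Some $d_i$ is divisible by $p^a$ but not by $p^{a+1}$. Otherwise $s\mapsto e(sL)$ would be affine on $\{1/p,1,p\}$, contradicting uniqueness. The last display, for this $i$, forces $\gamma_p=\dots=\gamma_{p^a}=p$.

Thus $\eta_q=0$ for all $q\mid L$, and $X\bmod L$ is constant. Since $\mu(B)=1/L$, the set $B$ is a residue class modulo $L$. ∎

### A.4 Proof of Lemma 3.4

The cost of a cycle does not depend on where its period starts. Let $H$ be its set of peaks.

**Case 1: some profile of the cycle is not in $H$.** We show that $c\ge n-1$. Call this profile $a^0$, and read one period starting at step $1$. Nobody is satisfied at step $0$, so the $n$ peaks $\zeta_q=z(0,q)$ are distinct. Their outputs $a_q^{d_q}$ belong to $\sigma^1$.

Let $\zeta_i,\zeta_k,\zeta_l$ be the first three of these peaks to be born, in that order. Once $\zeta_i$ and $\zeta_k$ are born, all actions of $a^0$ have been seen. The other $n-2$ births are therefore coincidences.

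Suppose that $c=n-2$. Then $\sigma^1$ has distinct entries, and the birth of $\zeta_l$ is the first coincidence. All earlier queries are fresh. At step $1$ this holds because there are no earlier peaks, and afterwards it follows from Lemma A.1. Each action seen before $\zeta_l$ is born thus arises exactly once, as some $a_q^t$ with $t\ge1$. Call this $t$ its *date*.

The fresh output at the birth of $\zeta_k$ belongs to neither $\zeta_i$ nor $\sigma^1$, so it is $a_i^0$. The profile played at that step contains $a_k^{d_k}$, so the step is $d_k$. Similarly, $\zeta_i$ is born at step $d_i$ with output $a_j^0$ for some $j\ne i$. Consequently:

- $a_q^0$ has date $d_k$ for $q\ne i,k$, and $a_i^0$ has date $d_k+d_i$;
- $a_q^0$ has date $d_i$ for $q\ne i,j$, and $a_j^0$ has date $d_i+d_j$.

If $q$ is prompt, then $a_q^0\ne a_q^1$, so $a_q^0$ does not have date $1$. As there are three prompt players, $d_i,d_k>1$. A prompt player other than $j$ now gives $d_i=d_k=:d$. We must have $j=k$, since otherwise $a_j^0$ would have both dates $d$ and $d+d_j$.

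It follows that $\zeta_l$ contains two actions of date $2d$ and at least two of date $d$. But at its birth it shares $n-1$ actions with a profile whose actions all have the same date. This is a contradiction.

**Case 2: every profile of the cycle is in $H$.** Identify $a_i^t$ with $a_i^{t+d_i}$ for all $i$ and $t$. Let $\bar V$ be the number of resulting classes of actions, and let $b_i^t$ be the class of $a_i^t$. Then $b_i$ is $d_i$-periodic. Suppose that $b^t$ takes $w$ values. Replacing actions by their classes maps $H$ onto these values, and sends both $a^t$ and $z(t,i)$ to $b^t$.

Let $U$ be the space of signed measures on $H$ with total mass zero on each fibre of this map. Its dimension is $|H|-w$. Consider the linear map that sends a measure to its $n$ marginals. Writing $\mathbf 1_z$ for a unit mass, it sends
$$\mathbf 1_{z(t,i)}-\mathbf 1_{a^t}\in U\qquad\text{to}\qquad \mathbf 1_{a_i^{t+d_i}}-\mathbf 1_{a_i^t}.$$
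These images span a space of dimension $V-\bar V$. Hence $|H|-w\ge V-\bar V$, and Lemma 3.3 gives
$$c=S+|H|-V\ge S+w-\bar V\ge\kappa.$$

If player $i$ is unsatisfied at some step, consider $\sum_t(\mathbf 1_{z(t,i)}-\mathbf 1_{a^t})$, summed over one period. It lies in $U$ and has zero marginals. It is nonzero, because the integral of $\Psi$ against it is positive. The marginal map then has a nontrivial kernel, so $c>\kappa$. ∎

### A.5 Proof of Lemma 3.5

Put $\rho=(S+n)^2m^{2\varepsilon}\theta=m^{-1+2\varepsilon+o(1)}$.

First consider witnesses with $r$ segments that omit step $0$. By (W2), the $rS$ entries of their first states are outputs of distinct births outside $W$. Together with the births in $W$, these give $rS+|H|$ births whose outputs take exactly $V$ values. So $c(W)$ of them repeat the output of an earlier one.

There are at most $(2m^{x+\varepsilon})^r$ choices of the segments. Each choice determines at most $(S+n)m^\varepsilon$ relevant queries. Specify $k$ of them, and for each an earlier one whose output it is to repeat. Applying (S1) in chronological order, the probability that $\Omega$ holds and all $k$ repetitions occur at births is at most $\theta^k$. Take $k=\lceil yr\rceil$. The probability that $\Omega$ holds and some such witness has $c\ge yr$ is at most
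$$\sum_{r\ge1}\bigl(2m^{x+\varepsilon}\rho^{y}\bigr)^r,$$
which tends to zero for small $\varepsilon$.

Next consider witnesses containing step $0$. Let $c'$ be the cost less the number of repetitions within $\sigma^0$. Start from the first segment and add the others along the connected graph in (W3). Lemma 3.2 gives $c'\ge(n-1)(r-1)$. Also $c'\ge1$. Otherwise $r=1$ and there is no coincidence, so Lemma A.1 makes every step free, contrary to (W1).

The same union bound applies, with entries of $\sigma^0$ allowed as earlier outputs. It gives
$$\sum_{r\ge1}m^\varepsilon(2m^{x+\varepsilon})^{r-1}\rho^{\max\{1,(n-1)(r-1)\}}\to0.$$
So w.h.p. no small witness contains step $0$.

Finally, Lemma 3.2 and (W3) give $(n-1)(r-1)\le c<yr$. As $y<n-1$, this bounds $r$ and $c$. ∎

### A.6 Proof of Lemma 3.6

The argument is deterministic on $\Omega$, and everything refers to the reading of $W$. Implicit constants depend only on $K$ and the lags.

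Remove the steps containing a coincidence. The remaining steps form at most $2K$ intervals, called *phases*. Fix a phase, and let $h$ be one plus the number of non-free steps of $W$ before it. We show that the phase has at most $(2^\ell h)^{O(1)}$ non-free steps. Iterating over the phases then gives the bound $2^{O(\ell)}=m^{o(1)}$.

An action is *young* if it is the output of a fresh query of the phase. It is *aged* if it was seen before the first query of the phase. A profile is aged if all its actions are. Peaks born before the phase are aged. A peak born during the phase has a young output that belongs to no earlier peak, and its other actions come from the profile being played.

Call the steps of the phase *quiet* up to, but excluding, the first that satisfies the hypothesis of Lemma A.1. By that lemma, at most two other steps of the phase are non-free. At a quiet step, either some prompt player is satisfied or all prompt queries are old. It remains to bound the number of quiet steps.

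**Claim 1.** *At a quiet step $t$, the profile $a^t$ is aged or is a peak born before step $t$.*

Suppose that it is not such a peak. Then nobody is satisfied, so all prompt queries are old. Take three prompt players and, on each of their lines through $a^t$, the earliest-born of the peaks lying on that line. These three peaks differ from $a^t$ in three different coordinates. Let $z$ be the last of them to be born, and suppose that it lies on the line of player $j$.

Every action of $z$ except that of player $j$ belongs to one of the other two peaks. So if $z$ was born in the phase, it was born at a fresh query of player $j$, at a quiet step $u<t$. Some prompt player was then satisfied at $u$. This makes $a^u$ an earlier peak on the same line, a contradiction.

Hence all three peaks were born before the phase. Between them they contain every action of $a^t$, so $a^t$ is aged.

**Claim 2.** *Only $O(h)$ aged actions are played at quiet steps.*

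Call an aged action *irregular* if it is the output of a non-fresh query before the phase, or belongs to one of the following states: the first state of the phase, the first state of its segment, or the first or last state of an earlier segment. There are $O(h)$ irregular actions. Call the other aged actions *regular*.

Before the phase, a regular action of player $i$ is output exactly once and played exactly once, at steps $v-d_i$ and $v$, say. The only peaks born before the phase that contain it are $z(v-d_i,i)$ and peaks of step $v$.

A step of $W$ before the phase is *clean* if all its played actions and outputs are regular. All but $O(h)$ of these steps are clean. The two neighbours of a clean step lie in the same segment and before the phase. Call $u$ *deep* if $u-D,\dots,u+D$ are all clean. Again, all but $O(h)$ steps before the phase are deep.

A regular action is not in the first state of the phase. The first query of the phase to output it must therefore return a peak born before the phase. So it suffices to prove that no quiet step returns a peak of a deep step.

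For a step $v$ before the phase, let $\tau(v)$ be the first quiet step that returns a peak of step $v$, or $\infty$ if there is none. The preceding observations give:

> $(*)$ If $a_i^v$ is regular, it is not played at a quiet step earlier than $\min\{\tau(v-d_i),\tau(v)\}+d_i$.

Let $P_v$ be the set of actions of the prompt players in $a^v$. If $v$ is clean and $\tau(v)<\infty$, then $a^{\tau(v)}$ shares $n-1$ actions with a peak of step $v$, and so contains an action of $P_v$. By $(*)$,
$$\tau(v-1)<\tau(v).\tag{1}$$

Now suppose that $v,\dots,v+D$ are clean and $\tau(v)<\infty$. We prove that $a^{\tau(v)}=a^v$.

Suppose that step $\tau(v)$ returns $z(v,j)$. By (1), $\tau(v+d_j)\ge\tau(v)$. So $(*)$ shows that the output $a_j^{v+d_j}$ is not played at step $\tau(v)$. Hence the query returning $z(v,j)$ is that of player $j$, and
$$a^{\tau(v)}_{-j}=a^v_{-j}.\tag{2}$$

Let $t$ be the first quiet step at which two actions of $P_v$ are played, say those of players $k$ and $l$. By (2), $t\le\tau(v)$. No quiet step before $t$ returns a peak containing two actions of $P_v$. Such a peak would either be a peak of step $v$, or have been born in the phase from a profile containing both actions.

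Step $t-1$ is quiet, because regular actions are absent from the first state of the phase. Neither $k$ nor $l$ is satisfied there, since the other's peak would then contain both $a_k^v$ and $a_l^v$. So the three profiles
$$a^{t-1},\qquad z(t-1,k),\qquad z(t-1,l)$$
are distinct. Every young action in one of them belongs to at least two of them. If $a^{t-1}$ were not aged, Claim 1 would make all three peaks. The last to be born would then have a young output belonging to neither of the others, which is impossible.

Thus all three are aged. The peak $z(t-1,k)$ was born before the phase, contains $a_k^v$, and is not a peak of step $v$. It must be $z(v-1,k)$. Likewise $z(t-1,l)=z(v-1,l)$. Therefore $a^{t-1}=a^{v-1}$, and $a^t$ contains all of $P_v$.

Since $t$ is quiet, some prompt query of step $t$ is old. Its peak was born before step $t$ and contains two actions of $P_v$, so it is a peak of step $v$. Hence $t=\tau(v)$. Applying (2) to this query, and using that $a^t$ contains $P_v$, we obtain $a^{\tau(v)}=a^v$.

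Finally, suppose that $u$ is deep and $\tau(u)<\infty$. By (1), the above applies to every $v\in[u-D,u]$. For $v<u$ in this range, $a^{\tau(v)}=a^v$ implies that all of $P_{v+1}$ is played at step $\tau(v)+1$. We have shown that $\tau(v+1)$ is the first quiet step playing two actions of $P_{v+1}$. Together with (1), this gives $\tau(v+1)=\tau(v)+1$.

So $D+1$ consecutive profiles are repeated, and $\sigma^{\tau(u-D)}=\sigma^{u-D}$. This contradicts $W\subseteq[0,T)$ and proves Claim 2.

**Conclusion.** By Claim 2, quiet steps play $O(h^n)$ aged profiles. By Claim 1, every other profile they play is reached from one of these by an improvement path. On $\Omega$, they therefore play $O(h^n(n+1)^\ell)$ profiles in all. A state is determined by $D$ consecutive profiles, and no state repeats before time $T$. The number of quiet steps is thus at most
$$D+O\bigl(h^n(n+1)^\ell\bigr)^D=(2^\ell h)^{O(1)}.\qquad∎$$

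### A.7 Proof of Lemma 3.7

Condition on $\mathcal F_t$ and put $g_i=\gcd(d_i,L)$. A *plan* prescribes the outputs of steps $t,\dots,t+2D-1$, subject to the last $d_i$ outputs of each player $i$ having period $g_i$. The first half of a plan, covering $D$ steps, has $m^{nD}$ possible values. The second half has $m^{nD-\sum_i(d_i-g_i)}$.

Extending the final state periodically gives profiles $f^0,\dots,f^{L-1}$. The *sites* of a plan are these profiles and the peaks it prescribes in its second half. In a uniformly random plan, each site is uniformly distributed on $A$. Call a plan *good* if:

- its freely chosen outputs differ from one another and from the entries of $\sigma^t$;
- no site is within distance one of a peak born before step $t$.

The proportion of plans that are not good is $O(1/m+tm^{1-n})=O(m^{-3/4})$.

Call a first half good if at least half of its completions are good. Only $O(m^{nD-3/4})$ first halves fail this test. By (S1), each occurs together with $G_t$ with probability at most $\theta^{nD}$. So for large $m$, the actual first half is good with probability at least $\mathbb P(G_t\mid\mathcal F_t)-m^{-1/2}$.

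Condition on such a first half, and fix a good completion. Peaks prescribed at different steps share at most one action of a prompt player, so they are at distance at least two. The same holds for a prescribed peak and any $f^k$. No player is satisfied in the second half. Thus (S2) applies to each of its $nD$ queries, and the completion is followed with probability at least $m^{-nD}$.

Every prime power dividing $L$ divides at least two of the $g_i$. Hence the $f^k$ are pairwise at distance at least two. Once the plan has been followed, they lie on no queried line, and none of their neighbours is a peak already born. With conditional probability at least
$$(1-e^{-1/m})^Le^{-nL},$$
they all have $\xi\le1/m$ while all their neighbours have $\xi>1/m$. They are then equilibria, play rotates through them, and $T\le t+2D+L$.

Summing over the good completions gives a constant multiple of $m^{-\sum_i(d_i-g_i)-L}=m^{-\kappa}$, as required. ∎

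### A.8 Proof of Theorem 3.1

We may assume that $\delta<1/4$. Fix $0<x<y<n-1$, to be chosen below. Take $\varepsilon<\delta/2$ small enough for Lemma 3.5, and put $R=m^{\varepsilon/2}$. We use the event, holding w.h.p., on which $\Omega$ and the conclusions of Lemmas 3.5 and 3.6 all hold.

**Closures.** Let $C(t)$ be the smallest set of steps that contains $t$ and, with each member $u$, also contains:

- the steps at which the peaks of the old queries of $u$ were born;
- the non-free steps among the $D$ steps before $u$.

Each step requires at most $n+D$ earlier steps, so
$$|C(t)|\le1+(n+D)\max_{u<t}|C(u)|.\tag{3}$$

To *fill* such a set, add the steps between any two members at distance at most $D$. If its first member is less than $D$, add all earlier steps as well. The added steps are free, and the size grows by a factor of at most $D$. If $C(t)$ has a non-free member, filling it gives a witness.

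We claim that
$$|C(t)|\le R\qquad\text{for all } t<T\text{ with } t\le m^x.\tag{4}$$
Otherwise take the first exception $t$. By (3), filling $C(t)$ gives a witness of size at most $m^\varepsilon$. By Lemmas 3.5 and 3.6, it has $m^{o(1)}$ non-free steps. But every member of $C(t)$ other than $t$ is non-free, or is the birth step of a peak returned by a non-free member. Hence $|C(t)|\le m^{o(1)}<R$, a contradiction.

**The first repetition.** Suppose that $T\le m^x$. Steps $T$ and $T'$ return the same peaks, so filling $C(T)\cup C(T')$ gives a witness. By (3) and (4), it has size at most $m^\varepsilon$. Its cost $c$ and number of segments $r$ therefore satisfy $c<yr$.

If $T$ and $T'$ lie in different segments, these segments share a state, and Lemma 3.2 gives $c\ge S+(n-1)(r-2)$. If they lie in the same segment, it contains a full period of the terminal cycle. Writing $c_*$ for the cost of that cycle, we get $c\ge c_*+(n-1)(r-1)$. Since $y<n-1$, we conclude that
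$$T\le m^x\quad\Longrightarrow\quad S<2y\ \text{ or }\ c_*<y.\tag{5}$$
We shall also use $S=\kappa(1)+n-1\ge\kappa+n-1$.

**Lower bound on $T$.** Let $\nu=\min(\kappa,n-1)$, and choose $x=\nu-\delta$ and $y=\nu-\delta/2$. Then $S\ge2\nu$, and $c_*\ge\nu$ by Lemma 3.4. So (5) gives $T>m^{\nu-\delta}$. This proves both lower bounds in the theorem.

**Upper bound on $T$.** From now on let $\kappa\le n-2$, and choose $x=\kappa+\delta$ and $y=\kappa+\tfrac12$. Put $J=D\lceil R+1\rceil$.

Any $J$ consecutive steps before $\min(T,m^x)$ contain $D$ consecutive free steps. Otherwise they contain more than $R$ non-free steps with successive gaps at most $D$, and the last of these violates (4).

Put $u_k=2kJ$. Let $E_k$ be the event that $T>u_{k+1}$ and that $G_t$ holds for some $t\in[u_k,u_k+J-D]$. This event is $\mathcal F_{u_{k+1}}$-measurable.

Given $\mathcal F_{u_k}$, either the union of these $G_t$ has probability at most $1/2$, or one of them has probability at least $1/(2J)$. In the second case we apply Lemma 3.7. In both cases, for large $m$ and $u_{k+1}\le m^x$,
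$$\mathbb P(E_k\mid\mathcal F_{u_k})\le1-\frac{\beta m^{-\kappa}}{4J}.$$
On our high-probability event, $T>m^x$ implies all $\lfloor m^x/(2J)\rfloor$ of the events $E_k$ with $u_{k+1}\le m^x$. Their intersection has probability at most $\exp(-\beta'm^{\delta-\varepsilon})$ for some $\beta'>0$, which tends to zero. This proves part 1.

**The terminal cycle.** We have $S\ge2\kappa+1=2y$, so (5) gives $c_*\le\kappa$. By Lemma 3.4, $c_*=\kappa$ and every profile in the cycle is a NE. In particular, the actions of player $i$ along the cycle are $d_i$-periodic.

Let $M_i=\operatorname{lcm}_{j\ne i}d_j$. The equilibria $a^t$ and $a^{t+M_i}$ of the cycle agree outside coordinate $i$. A line has only one peak, so they are equal. The length of the cycle therefore divides $\gcd_iM_i=\Lambda$, which proves part 2.

If $\Lambda=1$, the cycle has length one. If $\Lambda>1$, a cycle of length one would have cost $S+1-n=\kappa(1)>\kappa$, which is impossible. This proves part 3.

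Finally, the actions of player $i$ along the cycle have period $\gcd(d_i,\Lambda)$. Apply Lemma 3.3 with these periods. The resulting function $e$ equals $S-\kappa(L)$ at the divisors $L$ of $\Lambda$, and is maximised only at such divisors. The peaks of the cycle are exactly its profiles, so $c_*=\kappa$ says that equality holds in Lemma 3.3. If the minimising divisor $L$ is unique, the cycle therefore has length $L$ and its $L$ profiles are distinct. This proves part 4. ∎
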